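# Well-posedness and conditioning of almost all d.c. programs with inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional programs over a compact convex set, whose objective and inequality constraints are differences of convex functions, jointly in the unknown and in a parameter. A linear term in the objective and the right-hand sides are perturbed as well. We prove that almost every feasible problem of such a family is well-posed by perturbations and well-conditioned. At these problems the minimizer is differentiable, and the value function has a second-order expansion, with respect to all the parameters. No constraint qualification, growth condition, smoothness or semi-algebraicity is assumed. We also estimate the measure of the set of problems with a large condition number, and treat conic constraints and local minimizers.

**Keywords:** well-posedness by perturbations, condition number, d.c. programming, value function, Alexandrov's theorem.

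**AMS subject classification:** 49K40, 90C31, 90C26, 26B25

## 1 Introduction

Zolezzi [1] studied when a well-posed optimization problem is also well-conditioned. For mathematical programs he gave criteria which need neither smooth data nor constraint qualifications [1, Section 6]. They assume instead quadratic growth, together with estimates of the value function and of the feasible sets. One would like to know whether good conditioning is the rule or the exception when no such information is available.

We answer this question for the programs

$$\text{minimize } f(x,w)-\langle q,x\rangle\quad\text{subject to } x\in C,\quad r-g(x,w)\in K, \tag{1}$$

with parameter $p=(q,w,r)$. All spaces are finite-dimensional, $C$ is compact and convex, and $K$ is a closed convex cone. The function $f$ and the components of $g$ are *d.c.*, that is, differences of finite convex functions of $(x,w)$. This class contains the $C^{1,1}$, weakly convex and continuous piecewise affine functions. It is closed under sums, products, finite maxima and minima, and composition [2].

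Our main result is Theorem 6.2. Let $K$ have interior points, as it does for ordinary, second-order cone and semidefinite inequalities. Then *almost every feasible problem (1) is well-posed and well-conditioned, and the value function has a second-order expansion there*. For an arbitrary cone, well-conditioning is equivalent almost everywhere to Clarke's calmness condition (Theorem 6.1).

Several special classes were understood before. If only $q$ varies, the value function is concave and Alexandrov's theorem applies. Convex programs can be handled by Mignot's theorem on monotone operators [3]. Spingarn and Rockafellar [4] treated programs smooth enough for Sard's theorem. The closest nonsmooth results known to us are those of Bolte, Daniilidis and Lewis [5] and of Drusvyatskiy, Ioffe and Lewis [6], for semi-algebraic data. In the settings of [4, 5, 6] the solution is even smooth near a typical parameter. That stronger conclusion already fails for general convex functions [6, Section 1].

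These methods do not cover (1). There is no stratification, and Alexandrov's theorem cannot be applied to the value function, which need not be d.c. (Example 3.4). We compare instead the volumes of contact sets of the nonconvex problem with those of its convex part.

The proof uses several known ideas. Measuring contact sets of paraboloids is the Alexandrov–Bakelman–Pucci method, see [7, 8]. Passing to the convex part with a shifted linear term is the basic step of Toland's duality [9]. Integral bounds for Hessian minors of d.c. functions, of the kind used in Theorem 4.2, are due to Pokorný and Rataj [10], see also [11]. Almost everywhere calmness under inequality constraints goes back to Clarke [12]; for its relation to exact penalties see [13].

Section 3 shows why the main assumptions are needed. In Section 4 we prove the basic volume estimate for a fixed feasible set, and in Section 5 a uniqueness property of multipliers. Section 6 combines them to treat (1). Section 7 deals with local minimizers, without compactness.

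## 2 Definitions and notations

Let $N,M\ge1$ and $d=N+M$. Norms are Euclidean, $|E|$ is the Lebesgue outer measure of $E$, and $J\phi=\det D\phi$. A vector $a\in\mathbb R^N\times\mathbb R^M$ has components $a_1,a_2$. Cubes are closed, with edges parallel to the axes.

Let $C\subset\mathbb R^N$ be nonempty, compact and convex. Let $\Phi:\mathbb R^d\to(-\infty,+\infty]$ be lower semicontinuous, with $\Phi(x,y)=+\infty$ for $x\notin C$. For $p=(q,y)\in\mathbb R^d$ put

$$F(x,p)=\Phi(x,y)-\langle q,x\rangle,\qquad V(p)=\inf_xF(x,p).$$

*Problem $(p)$* is the minimization of $F(\cdot,p)$. It is *feasible* if $V(p)<+\infty$, and then its solution set $\operatorname{argmin}(p)$ is nonempty. The function $V$ is concave in $q$. Program (1) has this form with $y=(w,r)$.

Suppose that $V$ is finite near $p^*$ and $\operatorname{argmin}(p^*)=\{u^*\}$. Following [1], problem $(p^*)$ is *well-posed* if $p_i\to p^*$ and $F(x_i,p_i)-V(p_i)\to0$ imply $x_i\to u^*$. It is *well-conditioned* if its *condition number*

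$$\operatorname{cond}(p^*)=\limsup_{p\to p^*}\ \sup_{x\in\operatorname{argmin}(p)}\frac{\|x-u^*\|}{\|p-p^*\|}$$

is finite. For all other $p^*$ we put $\operatorname{cond}(p^*)=+\infty$.

We call $p^*$ *regular* if $V$ is finite near $p^*$ and, for some vector $\xi$ and symmetric matrix $S$,

$$V(p^*+h)=V(p^*)+\langle\xi,h\rangle+\tfrac12\langle Sh,h\rangle+o(\|h\|^2). \tag{2}$$

If $V$ is finite everywhere and $t>0$, we denote by $E_t$ the set of $p^*$ for which there is $\xi$ such that

$$|V(p)-V(p^*)-\langle\xi,p-p^*\rangle|\le\tfrac t2\|p-p^*\|^2 \tag{3}$$

for every $p\in\mathbb R^d$. This set is closed if $V$ is Lipschitz.

**Lemma 2.1** *(a) If $p^*\in E_t$ and $u^*=-\xi_1$, then for all $x$ and $p$*

$$F(x,p)\ge V(p)+\frac1{4t}\|x-u^*\|^2-\frac{3t}2\|p-p^*\|^2. \tag{4}$$

*Hence problem $(p^*)$ is well-posed with solution $u^*$, and $\operatorname{cond}(p^*)\le3t$.*

*(b) If $p^*$ is regular, then (4) holds with some $t$ for all $x$ and all $p$ near $p^*$. Problem $(p^*)$ is well-posed and well-conditioned, and every selection $m(p)\in\operatorname{argmin}(p)$ satisfies*

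$$m(p^*+h)=u^*-(Sh)_1+o(\|h\|).$$

**Proof.** Let $\delta=\|p-p^*\|$ and $v\in\mathbb R^N$. Using (3) at $p$ and at $(q+v,y)$, we get

$$F(x,p)-\langle v,x\rangle\ge V(q+v,y)\ge V(p)-\langle v,u^*\rangle-t\|v\|^2-\tfrac{3t}2\delta^2 .$$

The choice $v=(x-u^*)/2t$ gives (4), which implies the rest of (a).

If $p^*$ is regular, (3) holds on a fixed ball about $p^*$ for every large $t$. Only $x\in C$ matters, so $v$ is uniformly small for large $t$, and the same argument applies. Finally fix $0<\theta<1$, let $\|v\|=\theta\|h\|$, and insert (2) in

$$V(p^*+h+(v,0))-V(p^*+h)\le-\langle v,m(p^*+h)\rangle .$$

Maximizing over the direction of $v$ gives

$$\|m(p^*+h)-u^*+(Sh)_1\|\le\theta\|S\|\,\|h\|+o(\|h\|).$$

Since $\theta$ is arbitrary, (b) follows. □

In the language of [1], inequality (4) supplies a forcing function which satisfies the criteria of both Theorem 4.1 and Theorem 4.2 of that paper.

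We use Alexandrov's theorem, that a finite convex function has an expansion (2) almost everywhere. We also use the area formula: $|\phi(T)|\le\int_T|J\phi|$ for a $C^1$ map $\phi$ and a Borel set $T$, with equality if $\phi$ is injective on $T$. See [14] for both.

## 3 Examples

**Example 3.1** *The linear term must be perturbed.* Let $\varphi:\mathbb R\to[0,1]$ be continuous, with unbounded difference quotients at every point. Its graph is closed, so it is the zero set of a $C^\infty$ function $H\ge0$. The minimization of $H(\cdot,y)$ on $[0,1]$ is well-posed and ill-conditioned for every $y$.

**Example 3.2** *Hölder continuity of the gradient cannot replace the d.c. assumption.* Put $\nu_k=k^32^k$ and

$$H(x,y)=\frac{x^2}2+\sum_{k\ge1}\frac{\cos(2^kx+\nu_ky)}{4k^2\,4^k}.$$

The $k$-th term has gradient $O(k2^{-k})$ and Hessian $O(k^4)$, so $H\in C^{1,\alpha}_{\rm loc}$ for every $\alpha<1$. Also $1/2\le H_{xx}\le3/2$ and $|H_x-x|\le1/4$. For $|q|<1$, the minimization of $H(x,y)-qx$ on $[-2,2]$ is therefore well-posed, and its solution satisfies $H_x=q$.

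If one of these problems were well-conditioned, the bounded function $\varphi=H_x(u^*,\cdot)$ would satisfy $|\varphi(y+h)-\varphi(y)|\le c|h|$ for all $h$. Take a Schwartz function $\chi$ such that $\int\chi(\tau)e^{i\nu\tau}d\tau$ equals $1$ at $\nu=1$ and vanishes for $\nu\notin(1/2,2)$. Then

$$\frac1{8k^22^k}=\Big|\int[\varphi(y+\tau/\nu_k)-\varphi(y)]\chi(\tau)\,d\tau\Big|=O(1/\nu_k),$$

which is false. Thus all these problems are ill-conditioned.

**Example 3.3** *Equality constraints behave differently.* We use a variant of Kaufman's singular map [15]. Let $N=17^2$, let $C$ be the closed unit ball, and let $c_j=e_j/2$, where $(e_j)$ is the standard basis. Enumerate $\{0,\frac1{17},\dots,\frac{16}{17}\}^2$ as $a^1,\dots,a^N$. Choose a smooth $\zeta$ equal to $1$ for $\|x\|\le1/4$ and to $0$ for $\|x\|\ge1/3$. The equation

$$g(x)=\sum_j\Big[\zeta(x-c_j)a^j+\tfrac1{17}\,g\big(4(x-c_j)\big)\Big]$$

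has a solution among the $C^2$ maps $\mathbb R^N\to\mathbb R^2$ supported in $C$, because its right side is a contraction of ratio $16/17$ for the norm $\sup\|D^2g\|$.

Let $\Sigma\subset C$ be the attractor of the maps $x\mapsto c_j+x/4$. Then $g(\Sigma)=\bigcup_j(a^j+g(\Sigma)/17)$, so $g(\Sigma)=[0,1]^2$. On the balls $\|x-c_j\|\le1/4$ we have $Dg(x)=\frac4{17}Dg(4(x-c_j))$, and outside them $Dg$ has rank at most one. Hence $Dg=0$ on $\Sigma$. Taking the supremum of the $2\times2$ minors shows that the rank is at most one everywhere.

The constraint $g(x)=r$ is feasible for all $r\in[0,1]^2$. If $g(u^*)=r$ and $v$ is a unit vector orthogonal to the range of $Dg(u^*)$, then $g(x)=r+\tau v$ forces $|\tau|=O(\|x-u^*\|^2)$. So for $K=\{0\}$ no problem (1) with this $g$ is well-conditioned.

**Example 3.4** *The value function need not be d.c.* Keep $g,\Sigma,C$ as above, and let $\varphi:[0,1]\to[0,1]$ be any $1$-Lipschitz function. Put $\Sigma'=\Sigma\cap g^{-1}(\operatorname{graph}\varphi)$ and consider the d.c. function

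$$H(x,y)=g_2(x)+|y-g_1(x)|+\kappa\operatorname{dist}(x,\Sigma')^2 .$$

Since $Dg=0$ on $\Sigma'$, for large $\kappa$ the value of $H$ does not increase when $x$ is replaced by a nearest point of $\Sigma'$. Therefore $\min_CH(\cdot,y)=\varphi(y)$ on $[0,1]$.

## 4 An approach by contact sets

In this section and the next,

$$\Phi=\bar A-B,\qquad \bar A(x,y)=A(x,y)+\operatorname{ind}(C,x), \tag{5}$$

where $A,B$ are convex and $L$-Lipschitz on $\mathbb R^d$, $L>0$, and $\operatorname{ind}(C,\cdot)$ is $0$ on $C$ and $+\infty$ elsewhere. Let $C$ be contained in the open ball $U$ with center $0$ and radius $R$. Then $V$ is $R$-Lipschitz in $q$ and $2L$-Lipschitz in $y$.

**Theorem 4.1** *Assume (5). For every cube $Q\subset\mathbb R^d$ of side $\sigma$ and every $t>0$,*

$$\frac{|Q\setminus E_t|}{|Q|}\le\frac{6NR+30ML\,(1+2L/\sigma)^N}{\sigma t}. \tag{6}$$

The order $1/t$ is optimal. Indeed, if $A=B=0$ and $C=[-1,1]$, then $V=-|q|$ and $E_t=\{|q|\ge1/t\}$.

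We first prove (6) for *smooth data*. By this we mean that the minimization is over $U$, and:

- $A$ is $C^2$ on $Z=U\times\mathbb R^M$, with positive definite Hessian and $\|A_y\|\le L$, and $A(x,0)\to+\infty$ as $x\to\partial U$;
- $B$ is $C^2$, convex and $L$-Lipschitz on $\mathbb R^d$.

Minimizers then exist, and they stay in a compact subset of $U$ while $p$ stays bounded. The Lipschitz bounds on $V$ are unchanged. Write $H=A-B$, $z=(x,y)$, and

$$\pi(z)=(H_x(z),y),\qquad\psi(z)=(A_x(z),y).$$

The map $\psi$ is a $C^1$ diffeomorphism of $Z$ onto $\mathbb R^d$.

**Lemma 4.1** *For smooth data and a Borel set $O\subset\mathbb R^d$, the set of $p=(q,y)$ such that $\psi(x,y)\in O$ for some $x\in\operatorname{argmin}(p)$ has measure at most $|O|$.*

**Proof.** By the optimality conditions this set lies in $\pi(T)$, where $T=\{z\in\psi^{-1}(O):H_{xx}(z)\ge0\}$. On $T$ we have $0\le H_{xx}\le A_{xx}$. Hence

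$$|\pi(T)|\le\int_T\det H_{xx}\le\int_T\det A_{xx}\le|O|.\qquad\square$$

Write $Q=Q_1\times Q_2$. Let $Q^+=Q_1^+\times Q_2$, where $Q_1^+$ is concentric with $Q_1$ and has side $\sigma+2L$. Since $\|B_x\|\le L$,

$$\pi(z)\in Q\ \Longrightarrow\ \psi(z)\in Q^+. \tag{7}$$

Put $\theta=ML/(\sigma t)$.

**Lemma 4.2** *For smooth data, every $(q,y)\in Q$ outside a set of measure at most $2\theta|Q^+|$ admits $\lambda$ such that*

$$V(q,y')\le V(q,y)+\langle\lambda,y'-y\rangle+\tfrac t2\|y'-y\|^2\quad\text{for all }y'. \tag{8}$$

**Proof.** Let $W(s,y)=\min_x[A(x,y)-\langle s,x\rangle]$. This function is convex and $L$-Lipschitz in $y$, and $W_y=A_y\circ\psi^{-1}$ is $C^1$. Let $G$ be the closed set of $(s,y)$ such that

$$W(s,y')\le W(s,y)+\langle W_y(s,y),y'-y\rangle+\tfrac t2\|y'-y\|^2\quad\text{for all }y'.$$

On $G$ we have $0\le I-W_{yy}/t\le I$.

Fix $s$, and let $c\in Q_2$ have distance at least $L/t$ from $\partial Q_2$. The function $W(s,\cdot)-\frac t2\|\cdot-c\|^2$ has a maximum point $y$. There $c=y-W_y(s,y)/t$, so $y\in Q_2$ and $(s,y)\in G$. The area formula for $y\mapsto y-W_y(s,y)/t$ gives

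$$|\{y\in Q_2:(s,y)\in G\}|\ge(\sigma-2L/t)_+^M\ge(1-2\theta)|Q_2|.$$

Thus $|Q^+\setminus G|\le2\theta|Q^+|$.

By (7) and Lemma 4.1, every $(q,y)\in Q$ outside a set of at most this measure has a minimizer $x$ with $(s,y):=\psi(x,y)\in G$. Let $b=\nabla B(x,y)$, so that $s=q+b_1$. Replacing $B$ by its tangent plane at $(x,y)$, we obtain

$$V(q,y')\le W(s,y')-B(x,y)+\langle b_1,x\rangle-\langle b_2,y'-y\rangle,$$

with equality at $y'=y$. Since $(s,y)\in G$, this implies (8). □

**Lemma 4.3** *For smooth data, every $p\in Q$ outside a set of measure at most*

$$\Big(\frac{2NR}{\sigma t}+4\theta\Big)|Q|+(e^{2\theta}-1)|Q^+|$$

*has a unique minimizer, at which $H_{xx}\ge I/t$, and admits $\xi$ such that*

$$V(p')\ge V(p)+\langle\xi,p'-p\rangle-\tfrac t2\|p'-p\|^2\quad\text{for all }p'. \tag{9}$$

**Proof.** Define two further maps on $Z$:

$$\pi_t(z)=(H_x-x/t,\ y+H_y/t),\qquad\psi_t(z)=(A_x,\ y+A_y/t).$$

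The map $\psi_t$ is injective, since up to a linear isomorphism it is the gradient of the strictly convex function $A+\frac t2\|y\|^2$.

For $c\in\mathbb R^d$ let

$$\Psi_c(x,p)=H(x,y)-\langle q,x\rangle+\tfrac t2\|p-c\|^2 .$$

This function attains its minimum, because $V$ is Lipschitz and every problem $(p)$ has a solution. At a minimum point the first-order conditions read

$$x=t(q-c_1),\qquad p=\pi(z),\qquad c=\pi_t(z). \tag{10}$$

Let $T$ be the set of $z\in\pi^{-1}(Q)$ such that $(x,\pi(z))$ minimizes $\Psi_{\pi_t(z)}$. It is closed in $Z$. By (10), $\pi_t(T)$ contains the box $Q^-$ concentric with $Q$ whose sides are $\sigma-2R/t$ in the $q$ variables and $\sigma-4L/t$ in the $y$ variables. (The box is empty if a side is negative.)

Let $z\in T$, $p=\pi(z)$ and $c=\pi_t(z)$. Then $p$ minimizes $V+\frac t2\|\cdot-c\|^2$, which gives (9). Every $x'\in\operatorname{argmin}(p)$ yields a minimum point $(x',p)$ of $\Psi_c$, so $x'=x$ by (10). Thus $\operatorname{argmin}(p)=\{x\}$, and $\pi$ is injective on $T$.

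Minimizing $\Psi_c$ first in $q$, we see that $z$ minimizes

$$z'\mapsto H(z')-\langle c_1,x'\rangle-\frac1{2t}\|x'\|^2+\frac t2\|y'-c_2\|^2 .$$

Consequently, on $T$,

$$0\le\begin{pmatrix}H_{xx}-I/t&H_{xy}\\H_{yx}&H_{yy}+tI\end{pmatrix}\le\begin{pmatrix}H_{xx}&H_{xy}\\H_{yx}&H_{yy}+tI\end{pmatrix}. \tag{11}$$

In particular $H_{xx}\ge I/t$. So every point of $\pi(T)$ has the asserted properties, and it remains to bound $|\pi(T)|$ from below.

On $T$ consider the Schur complement $S_H=H_{yy}-H_{yx}H_{xx}^{-1}H_{xy}$, and define $S_A\ge0$ on $Z$ in the same way. We have

$$\langle S_H\eta,\eta\rangle=\min_v\langle D^2H(v,\eta),(v,\eta)\rangle,$$

so $S_H\le S_A$. Also $I+S_H/t\ge0$ by (11). The first matrix in (11) has determinant $t^MJ\pi_t$. Therefore, on $T$,

$$0\le J\pi_t\le J\pi\,\det(I+S_H/t)\le J\pi\,\det(I+S_A/t).$$

On all of $Z$ we have $J\psi_t=J\psi\,\det(I+S_A/t)\ge J\psi$. Since $0\le J\pi\le J\psi$ on $T$, we arrive at the key comparison

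$$J\pi_t-J\pi\le J\psi_t-J\psi\quad\text{on }T. \tag{12}$$

Its right side depends only on the convex part $A$, and is nonnegative on $Z$. By (7) and the area formula,

$$|Q^-|\le\int_TJ\pi_t\le|\pi(T)|+\int_{\psi^{-1}(Q^+)}(J\psi_t-J\psi)=|\pi(T)|+|\psi_t\psi^{-1}(Q^+)|-|Q^+|.$$

The map $\psi_t\psi^{-1}$ fixes the first $N$ coordinates and moves the others by at most $L/t$. Hence

$$|\psi_t\psi^{-1}(Q^+)|\le\Big(1+\frac{2L}{\sigma t}\Big)^M|Q^+|\le e^{2\theta}|Q^+|.$$

Finally, $|Q^-|\ge(1-2NR/(\sigma t)-4\theta)|Q|$. □

**Proof of Theorem 4.1.** Consider smooth data first. If (8) and (9) both hold at $p$, then $\lambda=\xi_2$. Concavity in $q$ gives

$$V(p+h)\le2V(q,y+h_2)-V(q-h_1,y+h_2)\le V(p)+\langle\xi,h\rangle+\tfrac{3t}2\|h\|^2 .$$

Thus $p\in E_{3t}$. If $2\theta\le1$, then $e^{2\theta}-1\le4\theta$, and Lemmas 4.2 and 4.3 yield

$$|Q\setminus E_{3t}|\le\frac{2NR}{\sigma t}|Q|+10\theta|Q^+|.$$

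For $2\theta>1$ this inequality is trivial. Replacing $t$ by $t/3$ gives (6).

For general data, let $h_C$ be the support function of $C$ and put

$$\gamma(x)=\int_{\|e\|=1}(\langle e,x\rangle-h_C(e))_+^3\,de .$$

This function is $C^2$, convex and nonnegative, and it vanishes exactly on $C$. With standard mollifiers $\rho_j$, define smooth data by

$$A_j=\Big(1-\frac1j\Big)A*\rho_j+\frac Lj\sqrt{1+\|y\|^2}+j\gamma(x)+\frac1{j(R^2-\|x\|^2)},\qquad B_j=B*\rho_j. \tag{13}$$

Then $B_j\to B$ uniformly, $A_j\to A$ pointwise on $C\times\mathbb R^M$, and $\liminf A_j(z_j)\ge\bar A(z)$ whenever $z_j\to z$ with $z_j\in Z$. Since $U$ is bounded, the value functions $V_j$ converge pointwise to $V$. Moreover, cluster points of solutions of the approximating problems $(p)$ solve problem $(p)$.

The $V_j$ have a common Lipschitz constant. Hence a point which lies in the set $E_t$ of $V_j$ for infinitely many $j$ lies in the set $E_t$ of $V$. Fatou's lemma now gives (6). □

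**Corollary 4.1** *Under (5), almost every $p$ is regular.*

**Proof.** By (6), the sets $E_t$, $t\in\mathbb N$, cover almost all of $\mathbb R^d$. Fix $t$ with $E_t\ne\emptyset$. Let $V^-$ be the supremum of the lower paraboloids given by (3) as $p^*$ ranges over $E_t$, and let $V^+$ be the infimum of the upper ones. Then $V^-\le V\le V^+$, with equality on $E_t$.

The functions $V^-+\frac t2\|\cdot\|^2$ and $\frac t2\|\cdot\|^2-V^+$ are finite and convex. So almost every point of $E_t$ is a density point of $E_t$ at which both $V^-$ and $V^+$ have second-order expansions. The two expansions coincide there, and $V$ has the same one. □

**Theorem 4.2** *Under (5), $\nabla V$ and the almost everywhere unique minimizer $m(p)$ have locally bounded variation. The condition number is locally integrable.*

**Proof.** Consider smooth data. Let $\Omega$ be the set of $p$ having a unique minimizer, with $H_{xx}>0$ there. It has full measure by Lemma 4.3. By the inverse function theorem it is open, the map $z(p)=(m(p),y)$ is a $C^1$ local inverse of $\pi$ on it, and $\nabla V(p)=(-m(p),H_y(z(p)))$.

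By Cramer's rule, each entry of $J\pi(z(p))\,D^2V(p)$ is the Jacobian of a map obtained from $\pi$ by replacing one component with a component of $(-x,H_y)$. It is therefore zero or, up to sign, a minor of $D^2H$, the empty minor being $1$.

Put $P=I+D^2A+D^2B$. Then $D^2H=P^{1/2}YP^{1/2}$ with $\|Y\|\le1$. Since $P\ge I$, every minor of order $k$ is bounded by $\|\wedge^kP\|\le\det P$. Changing variables, we get for every cube $Q$

$$\int_{Q\cap\Omega}\|D^2V\|\le d\int_{\pi^{-1}(Q)}\det P=d\,\big|(\mathrm{id}+\nabla A+\nabla B)(\pi^{-1}(Q))\big|.$$

By (7), the right side is bounded in terms of $d,Q,R,L$.

For smooth data $V$ is locally semiconcave. Its distributional Hessian is thus a measure whose singular part $D^2_sV$ is negative semidefinite. For a smooth $\zeta\ge0$ with compact support,

$$-\int\zeta\,d(\operatorname{tr}D^2_sV)=\int_\Omega\zeta\,\Delta V+\int\langle\nabla\zeta,\nabla V\rangle .$$

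So the singular part is locally bounded in terms of the same quantities. Apply these bounds to (13). Lower semicontinuity of the variation gives $\nabla V\in BV_{\rm loc}$ for general data.

At regular points $m=-\nabla_qV$ and $\operatorname{cond}=\|Dm\|$, by Lemma 2.1. The approximate differential of a $BV$ function is almost everywhere the density of the absolutely continuous part of its derivative [14, Section 6.1]. Hence $\operatorname{cond}$ is locally integrable. □

## 5 Uniqueness of multipliers

We shall reduce (1) to (5) by a penalty, which must be exact on a whole neighborhood of the given parameter. Regularity of the penalized value function does not by itself show this. We need the following additional property.

**Theorem 5.1** *Assume (5). For almost every $p=(q,y)$, the following holds at $z=(m(p),y)$:*

$$a\in\partial\bar A(z),\quad b\in\partial B(z),\quad a_1-b_1=q\quad\Longrightarrow\quad a_2-b_2=\nabla_yV(p). \tag{14}$$

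**Proof.** Consider the partial inverse [16] of $\partial\bar A$,

$$\Gamma(s,y)=\{(x,\eta):(s,\eta)\in\partial\bar A(x,y)\}.$$

Exchanging $x$ and $s$ preserves the monotonicity relation, so $\Gamma$ is maximal monotone. The function $W(s,y)=\min_x[\bar A(x,y)-\langle s,x\rangle]$ is finite, and convex in $y$. Directly from the definitions,

$$\Gamma(s,y)=\operatorname{argmin}_x[\bar A(x,y)-\langle s,x\rangle]\times\partial_yW(s,y). \tag{15}$$

Both factors are nonempty, so the domain of $\Gamma$ is $\mathbb R^d$.

Mignot's theorem [3] states that a maximal monotone operator on $\mathbb R^d$ is differentiable at almost every interior point $v$ of its domain. This means that $\Gamma(v)$ is a singleton and, for some matrix $D$, all points of $\Gamma(v+h)$ lie within $o(\|h\|)$ of $\Gamma(v)+Dh$. Hence there is a null set $\mathcal N$ such that

$$\operatorname{diam}\Gamma(v)=0,\qquad \operatorname{diam}\Gamma(v+h)=o(\|h\|)\qquad(v\notin\mathcal N). \tag{16}$$

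We claim that for almost every $p$ there are $x\in\operatorname{argmin}(p)$ and $b^0\in\partial B(x,y)$ with $(q+b^0_1,y)\notin\mathcal N$. Let $O\supset\mathcal N$ be open, and suppose that the claim fails at $p$. Let $x_j$ solve problem $(p)$ for the data (13). The points

$$((A_j)_x(x_j,y),\,y)=(q+(B_j)_x(x_j,y),\,y)$$

form a bounded sequence. Each cluster point has the form $(q+b_1,y)$ with $b\in\partial B(x,y)$ and $x\in\operatorname{argmin}(p)$, so it lies in $\mathcal N$. The sequence is therefore eventually in $O$. By Lemma 4.1 and Fatou's lemma, the set of such $p$ has measure at most $|O|$. This can be arbitrarily small, which proves the claim.

Now let $p$ satisfy the claim and belong to some $E_t$. Put $\lambda=\nabla_yV(p)$. For all $z'$,

$$\bar A(z')\ge B(z')+\langle q,x'\rangle+V(p)+\langle\lambda,y'-y\rangle-\tfrac t2\|y'-y\|^2,$$

with equality at $z$. Since $\bar A$ is convex, it follows that

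$$(q,\lambda)+\partial B(z)\subset\partial\bar A(z). \tag{17}$$

In particular, $\partial\bar A(z)$ contains a point $(s,\eta)$ with $(s,y)\notin\mathcal N$.

Suppose that it also contains $(s',\eta')$ and $(s',\eta'')$. By convexity, for $0<\tau<1$ the set $\Gamma(s+\tau(s'-s),y)$ contains two points at distance $\tau\|\eta'-\eta''\|$. Then (16) forces $\eta'=\eta''$. Thus an element of $\partial\bar A(z)$ is determined by its first component. For $a,b$ as in (14), inclusion (17) now gives $a=(q,\lambda)+b$. □

## 6 Application to mathematical programming

We return to (1). Here $y=(w,r)$ with $r\in\mathbb R^n$, the parameter $w$ may be absent, $K\subset\mathbb R^n$ is a closed convex cone, and $f,g_1,\dots,g_n$ are d.c. The set $C$ is compact and convex. The choice $K=\mathbb R^n_+$ gives the constraints $g_i(x,w)\le r_i$.

A feasible $p=(q,w,r)$ is *$k$-calm* if

$$V(q,w,r')\ge V(p)-k\|r'-r\|\quad\text{for all }r'.$$

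It is *calm* if it is $k$-calm for some $k$. Since $V(q,w,\cdot)$ is bounded below, calmness need only be checked for $r'$ near $r$.

**Theorem 6.1** *For almost every parameter $p$ of (1), the following are equivalent:*

*(a) $p$ is calm;*

*(b) $p$ is regular;*

*(c) problem $(p)$ is well-posed and well-conditioned;*

*(d) problem $(p)$ is well-conditioned.*

**Proof.** Lemma 2.1 gives (b)⇒(c), and (c)⇒(d) is trivial. Under (d), local Lipschitz continuity of $f$ gives $V(q,w,r')-V(p)=O(\|r'-r\|)$, hence (a). It remains to prove (a)⇒(b) almost everywhere.

Write $f=f^+-f^-$ and $g_i=g_i^+-g_i^-$ with convex terms. It suffices to consider $w$ in a bounded set. On any ball, a finite convex function agrees with a globally Lipschitz convex function. So we may assume that all these terms are Lipschitz. Let $K^\circ$ be the polar cone, and put

$$\delta(x,y)=\operatorname{dist}(r-g(x,w),K)=\max_{\mu\in K^\circ,\ \|\mu\|\le1}\langle\mu,r-g(x,w)\rangle,\qquad\beta=\sum_i(g_i^++g_i^-).$$

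The function $\delta+\beta$ is convex, being the maximum of the convex functions

$$\langle\mu,r\rangle+\sum_i[(1-\mu_i)g_i^++(1+\mu_i)g_i^-].$$

For integers $k\ge1$, the penalized objective $f+k\delta$ on $C$ is therefore of the form (5), with

$$A^k=f^++k(\delta+\beta),\qquad B^k=f^-+k\beta,\qquad L=O(k). \tag{18}$$

Its value function is

$$V^k(q,w,r)=\inf_{r'}\,[V(q,w,r')+k\|r'-r\|].$$

So $p$ is $k$-calm exactly when $V^k(p)=V(p)$.

Discard the exceptional null sets of Corollary 4.1 and Theorem 5.1 for all the data (18). We show that if a remaining point $p^*$ is $k$-calm, then

$$\text{for }p\text{ near }p^*,\text{ every solution of the problem with penalty }k+1\text{ is feasible for (1)}. \tag{19}$$

We have $V^k\le V^{k+1}\le V$ with equality at $p^*$, and $V^k$ is $k$-Lipschitz in $r$. Hence

$$\|\nabla_rV^{k+1}(p^*)\|\le k. \tag{20}$$

Suppose that (19) fails. Then there are $p^i\to p^*$ and solutions $x^i$ of the penalized problems $(p^i)$ with $\delta(z^i)>0$, where $z^i=(x^i,y^i)$. By Lemma 2.1, $x^i$ tends to the solution $u^*$ of the penalized problem $(p^*)$.

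Choose $b^i\in\partial B^{k+1}(z^i)$. Then $x^i$ minimizes $\bar A^{k+1}(\cdot,y^i)-\langle q^i+b^i_1,\cdot\rangle$. By (15) there is $a^i\in\partial\bar A^{k+1}(z^i)$ with $a^i_1=q^i+b^i_1$.

The $r$-component of $b^i$ is zero. The $r$-component of $a^i$ is a subgradient of $k+1$ times the distance to a closed convex set, at a point outside that set. It therefore has norm $k+1$. The sequences $b^i$ and $a^i_2$ are bounded by the Lipschitz constant, and so $a^i_1$ is bounded too. Passing to a subsequence, we obtain

$$a\in\partial\bar A^{k+1}(u^*,y^*),\qquad b\in\partial B^{k+1}(u^*,y^*),\qquad a_1-b_1=q^*,$$

where the $r$-component of $a-b$ has norm $k+1$. This contradicts (14) and (20), and proves (19).

By (19), near $p^*$ program (1) and the penalized problem have the same value and the same solutions. Since $p^*$ is regular for $V^{k+1}$, it is regular for $V$. □

**Theorem 6.2** *Let $C$ be compact and convex, let $f,g_1,\dots,g_n$ be d.c., and let the closed convex cone $K$ have nonempty interior. Then for almost every feasible parameter $p^*$ of (1):*

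*(i) problem $(p^*)$ is well-posed and well-conditioned, and (4) holds near $p^*$ for some $t$;*

*(ii) $V$ is finite near $p^*$ and has a second-order expansion at $p^*$;*

*(iii) every selection of minimizers is differentiable at $p^*$.*

*Moreover, for every cube $Q$ there is a constant $c$, depending on $Q$ and on the data, such that*

$$|\{p\in Q:\ p\text{ feasible},\ \operatorname{cond}(p)>t\}|\le c\,t^{-1/(N+2)},\qquad t\ge1. \tag{21}$$

**Proof.** Choose $e\ne0$ such that $K$ contains the closed unit ball centered at $e$. Fix $(q,w)$ in the projection of $Q$. The finite values of $v=V(q,w,\cdot)$ lie in an interval whose length $\Delta$ depends only on $Q$ and on the data. Also $v(r'')\le v(r')$ whenever $r''-r'\in K$.

Suppose that $(q,w,r)$ is feasible and not $k$-calm. Then $v(r')<v(r)-k\tau$ for some $r'$, where $\tau=\|r'-r\|>0$. Since $r+\tau e-r'\in K$,

$$v(r+\tau e)<v(r)-k\tau. \tag{22}$$

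On each line parallel to $e$, the function $v$ is monotone, and its variation on the interval where it is finite is at most $\Delta$. Apply the weak type inequality for the maximal function to its Stieltjes measure. It shows that the feasible points of the line which satisfy (22) for some $\tau>0$ form a set of length $O(\Delta/k)$. The set $\{V^k<V<+\infty\}$ is Borel, so Fubini's theorem gives

$$|\{p\in Q:\ p\text{ feasible and not }k\text{-calm}\}|\le c_1/k. \tag{23}$$

Hence almost every feasible point is calm. Statements (i)–(iii) follow from Theorem 6.1 and Lemma 2.1.

By (19), at almost every $k$-calm point the condition number of (1) equals that of the problem with penalty $k+1$. By (6), (18) and Lemma 2.1(a), the latter is at most $t$ outside a subset of $Q$ of measure at most $c_2k^{N+1}/t$. Add (23) and take $k=\lceil t^{1/(N+2)}\rceil$ to obtain (21). □

**Remark 6.1** By (21), $\log^+\operatorname{cond}$ has finite moments of all orders on the feasible part of each cube. We do not claim that the exponent in (21), or the dependence on $N$ in (6), is optimal.

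## 7 Local well-posedness

Now let $C$ be closed and convex, possibly all of $\mathbb R^N$. For a closed ball $D$ meeting $C$, the *localization* of (1) to $D$ is obtained by replacing $C$ with $C\cap D$. As in [1, Section 7], a problem is *locally well-posed* with solution $u^*$ if its localization to some ball centered at $u^*$ is well-posed with that solution.

**Theorem 7.1** *Let $f,g_1,\dots,g_n$ be d.c. and let $K$ have nonempty interior. For almost every $p^*$, every local minimizer $u^*$ of problem $(p^*)$ has the following property. For all sufficiently small balls $D$ centered at $u^*$, the localization to $D$ has the unique solution $u^*$ and satisfies (i)–(iii) of Theorem 6.2.*

*In particular, for almost every parameter, all local minimizers are strict, have quadratic growth, and are locally well-posed and well-conditioned.*

**Proof.** Apply Theorem 6.2 to the localizations to all closed balls with rational center and radius which meet $C$. Discard the countably many exceptional null sets.

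Let $p^*$ be a remaining parameter and let $u^*$ be a local minimizer. There is a rational ball $D'$, containing $u^*$ in its interior, such that $u^*$ solves the localization to $D'$. This localization is feasible at $p^*$, so $p^*$ is regular for it and $u^*$ is its only solution.

Let $D\subset D'$ be a ball centered at $u^*$. For $p$ near $p^*$, all solutions of the localization to $D'$ lie in $D$. The two localized value functions therefore agree near $p^*$. So $p^*$ is regular for the localization to $D$, and Lemma 2.1 completes the proof. □
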